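\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage[colorlinks=true,citecolor=red,linkcolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\dist}{dist}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{prop}{Proposition}[section]
\newtheorem{theo}[prop]{Theorem}
\newtheorem{lem}[prop]{Lemma}
\newtheorem{cor}[prop]{Corollary}
\theoremstyle{definition}
\newtheorem{rmk}[prop]{Remark}
\newtheorem{op}[prop]{Open question}

\begin{document}

\title{Null-controllability of heat equations with a finite-rank nonlocal term for almost every coupling constant}
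\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the Dirichlet heat equation on a bounded $C^2$ domain with a nonlocal term $\kappa Ky$, where $K$ is a time-independent integral operator of finite rank with a square integrable kernel. For every such $K$ and every nonempty open control set, we prove null-controllability in any time $T$, at cost $Ce^{C/T}$, for all $\kappa$ outside a set of Hausdorff dimension zero. We deduce the analogous result for boundary controls and, in dimension at most three, the local null-controllability of semilinear equations with a quadratic remainder. The exceptional set cannot be dispensed with, even when unique continuation holds. In a ball of dimension at least two, controlled away from its boundary, there is a smooth kernel of rank one such that, for a dense $G_\delta$ set of constants $\kappa$, the equation is approximately controllable but is not null-controllable in any time. The proof of the main result has two parts. A corona theorem first reduces null-controllability to a lower bound for an entire function of the frequency and of $1/\kappa$. Potential theory then shows that this bound holds for most values of $\kappa$.
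\end{abstract}

{\small\tableofcontents}

\section{Introduction}

\subsection{Motivation}

When a species $u$ interacts with species $v_j$ that relax and diffuse very fast, say
\[
\tau\partial_t v_j-\sigma\Delta v_j=|\Omega|\,c_j(x)u-v_j,\qquad (\tau,\sigma)\to(0,+\infty),
\]
with Neumann conditions, each $v_j$ is formally replaced in the limit by the weighted average $\int_\Omega c_ju$, see \cite{HR00}. The equation for $u$ then contains a nonlocal term of finite rank. Hern\'andez-Santamar\'ia and Le Balc'h \cite{HSLB21} used this limit to prove the local null-controllability of a heat equation that depends on the mean value of the state. Their result stands out because it holds for any control set in dimension $N\le3$, for a kernel that escapes the Fourier decay condition of \cite{FCLZ16}.

Their argument needs the weight, a nonzero constant in their case, to be active in the control region. This fails for an average taken over another part of the domain. It also fails for the mean value itself when the control acts on the boundary, since the usual enlargement of the domain places the control where the weight vanishes. In this article we treat arbitrary weights and arbitrary open control sets.

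\subsection{Problem formulation and main results}

Let $N\ge1$ and let $\Omega\subset\R^N$ be a bounded connected open set which is either of class $C^2$ or a product of intervals. Let $\omega\subset\Omega$ be open and nonempty. We fix real functions $a\in L^\infty(\Omega)$ and $b_1,\dots,b_r,c_1,\dots,c_r\in L^2(\Omega)$, and we set
\[
Ky=\sum_{j=1}^r b_j\int_\Omega c_j(x)y(x)\dd x .
\]
For a coupling constant $\kappa\in\R$, we consider
\begin{equation}\label{eq:main}
\begin{cases}
\partial_t y-\Delta y=ay+\kappa Ky+h1_\omega&\text{in }(0,T)\times\Omega,\\
y=0&\text{on }(0,T)\times\partial\Omega,\\
y(0,\cdot)=y_0&\text{in }\Omega.
\end{cases}
\end{equation}
We say that \eqref{eq:main} is \emph{null-controllable at exponential cost} if there is $C>0$ such that, for all $T>0$ and $y_0\in L^2(\Omega)$, some control $h$ gives
\begin{equation}\label{eq:cost}
y(T,\cdot)=0,\qquad \norm{h}_{L^2((0,T)\times\omega)}\le Ce^{C/T}\norm{y_0}_{L^2(\Omega)}.
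\end{equation}
We denote by $\E$ the set of $\kappa\in\R$ for which this property fails. It is classical that $0\notin\E$, see \cite{LR95,FI96,FCZ00}; a product of intervals is reduced to a torus by reflection.

Our main result is the following.

\begin{theo}\label{th:ae}
The set $\E$ has Hausdorff dimension zero. In particular, for almost every $\kappa\in\R$, equation \eqref{eq:main} is null-controllable in every time $T>0$, with the estimate \eqref{eq:cost}.
\end{theo}

\begin{rmk}
We comment on the scope of Theorem \ref{th:ae}.
\begin{itemize}
\item No smoothness, smallness, sign or support condition is imposed on the $b_j$ and $c_j$, and no geometric condition is imposed on $\omega$. Unique continuation is part of the conclusion.
\item The kernel has finite rank and does not depend on time. The set $\E$ depends on $\Omega,\omega,a,K$, and the constant in \eqref{eq:cost} also depends on $\kappa$.
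\end{itemize}
\end{rmk}

The cost estimate gives access to semilinear equations. Write $cy=(\int_\Omega c_jy)_{1\le j\le r}$. Let $\varrho:\Omega\times\R\times\R^r\to\R$ be measurable and assume that, on the unit ball of $\R^{1+r}$ and uniformly in $x$,
\begin{equation}\label{eq:rho}
(u,v)\mapsto\varrho(x,u,v)\ \text{is Lipschitz},\qquad |\varrho(x,u,v)|\le C(u^2+|v|^2).
\end{equation}

\begin{theo}\label{th:nl}
Assume $N\le3$, \eqref{eq:rho} and $\kappa\notin\E$. For every $T>0$ there is $\delta>0$ such that, whenever $\norm{y_0}_{L^\infty(\Omega)}\le\delta$, one can find $h\in L^2((0,T)\times\omega)$ and a bounded solution of
\begin{equation}\label{eq:nl}
\partial_t y-\Delta y=ay+\kappa Ky+\varrho(x,y,cy)+h1_\omega,\qquad y|_{\partial\Omega}=0,\qquad y(0,\cdot)=y_0,
\end{equation}
with $y(T,\cdot)=0$.
\end{theo}

Since discontinuous kernels are allowed, boundary controls are covered as well.

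\begin{cor}\label{cor:bd}
Let $\Omega$ be of class $C^2$ and let $\Gamma\subset\partial\Omega$ be open and nonempty. Remove the term $h1_\omega$ from \eqref{eq:main} and \eqref{eq:nl}, and impose $y=h1_\Gamma$ on $\partial\Omega$, with $h\in L^2((0,T)\times\Gamma)$. For all $\kappa$ outside a set of Hausdorff dimension zero, the linear equation is null-controllable at exponential cost and, if $N\le3$ and \eqref{eq:rho} holds, the conclusion of Theorem \ref{th:nl} is valid.
\end{cor}

This applies in particular to the equation of \cite{HSLB21}, with $\kappa$ the coefficient of the mean value. Our next result describes $\E$ by a stationary inequality.

\begin{theo}\label{th:hautus}
One has $\kappa\notin\E$ if and only if there is $C>0$ such that
\begin{equation}\label{eq:hautus}
\norm{\phi}_{L^2(\Omega)}\le Ce^{C\sqrt{|z|}}\Big(\norm{(z-\Delta-a-\kappa K^*)\phi}_{L^2(\Omega)}+\norm{\phi}_{L^2(\omega)}\Big)
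\end{equation}
for all $z\in\CC$ and $\phi\in H^2\cap H^1_0(\Omega;\CC)$.
\end{theo}

Inequality \eqref{eq:hautus} quantifies the Fattorini--Hautus test \cite{Fat66}:
\begin{equation}\label{eq:FH}
\text{no Dirichlet eigenfunction of }\Delta+a+\kappa K^*\text{ vanishes in }\omega.
\end{equation}
One might expect $\E$ to be just the set where \eqref{eq:FH} fails. Whether this is so depends on the following geometric property: there is $C>0$ such that
\begin{equation}\label{eq:Q}
\norm{u}_{L^2(\Omega)}\le C\norm{(\Delta+\lambda)u}_{L^2(\Omega)}\quad\text{for all }\lambda\ge0\text{ and }u\in H^2\cap H^1_0(\Omega)\text{ vanishing in }\omega.
\end{equation}

\begin{theo}\label{th:geo}
Let $a=0$ and let $\Omega$ be of class $C^\infty$ or a product of intervals. Assume that, for some $\gamma_0>0$,
\begin{equation}\label{eq:density}
|\{x'\in\omega\ ;\ |x'-x|<\eta\}|\ge\gamma_0\eta^N\qquad\text{for all }x\in\omega,\ \eta\in(0,1).
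\end{equation}
\begin{enumerate}
\item If \eqref{eq:Q} holds, then for every $K$ of finite rank, $\kappa\notin\E$ if and only if \eqref{eq:FH} holds.
\item If \eqref{eq:Q} fails, there is a real $c\in L^2(\Omega)$ with the following property. For $Ky=c\int_\Omega cy$ and all $\kappa$ in a dense $G_\delta$ subset of $\R$, the test \eqref{eq:FH} holds, so that \eqref{eq:main} is approximately controllable, but \eqref{eq:main} is not null-controllable in any time.
\item If $N\ge2$, $\Omega$ is a ball and $\overline\omega\subset\Omega$, then \eqref{eq:Q} fails, and one can take $c\in C^\infty(\overline\Omega)$ in the previous item.
\end{enumerate}
\end{theo}

\begin{rmk}
Condition \eqref{eq:density} holds for every Lipschitz set $\omega$.
\begin{itemize}
\item Property \eqref{eq:Q} holds whenever the Schr\"odinger equation is observable from $\omega$, by the resolvent estimate of \cite{BZ04,Mil05}. This includes every open subset of a product of intervals \cite{Kom92}.
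\item By the second item, $\E$ may be uncountable and even residual. The same item shows that symmetry and square integrability of the kernel do not imply null-controllability, contrary to what is announced in the preprint \cite{Wal21}.
\end{itemize}
\end{rmk}

\subsection{Strategy of the proof and bibliographical comments}

A nonlocal term cannot in general be absorbed in a Carleman estimate. Fern\'andez-Cara, L\"u and Zuazua \cite{FCLZ16} used compactness instead, for analytic kernels whose Fourier coefficients decay exponentially in one variable; see \cite{LZ18} for systems. In \cite{ELBT22} and in the recent work of Olive \cite{Oli26}, analyticity is replaced by \eqref{eq:FH}, but the Fourier decay is kept. Micu and Takahashi \cite{MT18} handled separable kernels in one dimension by spectral methods. For exactly controllable systems, compact perturbations are governed by the Fattorini--Hautus test \cite{DO18}. We refer to \cite{CCEM26} for a survey. To our knowledge, no earlier result covers rough kernels and arbitrary control sets in dimension $N\ge2$, even in rank one.

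The proof of Theorem \ref{th:ae} goes as follows.
\begin{itemize}
\item We show that null-controllability at exponential cost amounts to a B\'ezout identity between entire operator-valued functions of order $1/2$. The passage from this identity to controls is in the spirit of the flatness method \cite{LMR00,MRR14}.
\item A Schur complement, as in Grushin problems \cite{SZ07}, reduces the identity for \eqref{eq:main} to the right inversion of a matrix with $r$ rows. The $\bar\partial$ method of H\"ormander \cite{Hor67} and the use of minors, as in \cite{Fuh68}, reduce it further to a lower bound for a vector of minors $g(z,1/\kappa)$. This proves Theorem \ref{th:hautus}. Related resolvent conditions were studied in \cite{DM12,AKBGM19}.
\item It remains to show that the set where $g(z,\nu)$ is very small has a small projection on the $\nu$-axis. This is the main step. Since $\Delta+a$ is self-adjoint, $|\nu|\,|\im z|$ is bounded on that set. We prove that this bound prevents $\nu$ from varying much with $z$ there, see Proposition \ref{prop:cover}.
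\end{itemize}
A contrast between almost all and generic parameters is known in one-dimensional parabolic control \cite{Dol73,AKBGT14}, where it comes from Diophantine approximation, and in the spectral theory of rank-one perturbations \cite{SW86,dRMS94}.

\section{A frequency-domain criterion for null-controllability}

In this section we prove Theorem \ref{th:hautus}. We use the complex spaces $H=L^2(\Omega)$ and $U=L^2(\omega)$; real controls are recovered by taking real parts. Let $A=\Delta+a$ on $D(A)=H^2\cap H_0^1(\Omega)$, let $A_\kappa=A+\kappa K$, and let $B:U\to H$ be the extension by zero. On the Hilbert space $Z=D(A)\times U$ we define the bounded operators
\[
J(y,h)=y,\qquad P_\kappa(z)(y,h)=(z-A_\kappa)y-Bh,
\]
with values in $H$. Thus $P_\kappa(z)=zJ+P_\kappa(0)$.

A function on $\CC$ is called \emph{moderate} if its norm is at most $Ce^{C\sqrt{|z|}}$ for some $C$. Sums and products of moderate functions are moderate, and so is the derivative of a moderate entire function.

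\subsection{Entire right inverses}

\begin{prop}\label{prop:bezout}
One has $\kappa\notin\E$ if and only if there is a moderate entire function $R:\CC\to\mathcal L(H,Z)$ with $P_\kappa(z)R(z)=\Id$. In that case, for $T\le1$, the controls can be chosen so that
\begin{equation}\label{eq:costinf}
\norm{h}_{L^\infty(0,T;U)}\le Ce^{C/T}\norm{y_0}_H.
\end{equation}
\end{prop}

\begin{proof}
\textit{Step 1. From controls to a right inverse.} Let $\kappa\notin\E$. For $n\ge0$ and $y_0\in H$, let $h$ be the null-control of minimal norm in time $2^{-n}$ and let $y$ be the corresponding state. Both depend linearly on $y_0$. Set
\[
R^{(n)}(z)y_0=\int_0^{2^{-n}}e^{-zt}(y(t),h(t))\dd t .
\]
The equation gives $R^{(n)}(z)y_0\in Z$ and $P_\kappa(z)R^{(n)}(z)=\Id$. This identity also controls the $D(A)$ norm of the first component. Hence $R^{(n)}$ is entire with values in $\mathcal L(H,Z)$ and, by \eqref{eq:cost}, $\|R^{(n)}(z)\|\le e^{C_02^n}$ for $|z|\le4^n$. Its Taylor coefficients satisfy $\|R^{(n)}_j\|\le e^{C_02^n}4^{-nj}$.

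Let $\Pi_n$ be the Taylor polynomial of $R^{(n)}$ of degree $2^n-1$. Since $P_\kappa$ has degree one,
\[
Q_n(z):=\Id-P_\kappa(z)\Pi_n(z)=-z^{2^n}JR^{(n)}_{2^n-1}.
\]
With $C_1=4e^{C_0}$, we get
\[
\norm{Q_n(z)}\le(C_1|z|4^{-n})^{2^n},\qquad \norm{\Pi_n(z)}\le\big(C_1\max(1,|z|4^{-n})\big)^{2^n}.
\]
We define
\[
R=\sum_{n\ge0}\Pi_nQ_{n-1}\cdots Q_0 .
\]
Let $\ell\ge0$ be an integer with $C_1|z|\le4^\ell$. Then $\norm{Q_i(z)}\le4^{(\ell-i)2^i}$, and $\sum_{i\le\ell}(\ell-i)2^i\le2^{\ell+1}$. So the $n$-th term of the series has norm at most
\[
4^{2^{\ell+1}}\big(C_12^{-(n-1-\ell)_+}\big)^{2^n}.
\]
The series converges locally uniformly and $\norm{R(z)}\le e^{C2^\ell}$. Choosing the smallest $\ell$ shows that $R$ is moderate. Finally $P_\kappa R=\Id-\lim_nQ_n\cdots Q_0=\Id$ by telescoping.

\medskip
\textit{Step 2. From a right inverse to controls.} Let $R=\sum_jR_jz^j$ be a moderate entire right inverse. The Cauchy estimates on $|z|=j^2$ give $\norm{R_j}\le C_2^{j+1}/(j!)^2$. It suffices to consider $T\le1$. Set $\mu=6C_2$ and
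\[
\beta(t)=\beta_0\exp\Big(-\frac\mu t-\frac{\mu}{T-t}\Big),\qquad f(t)=\beta(t)e^{tA_\kappa}y_0,
\]
where $\beta_0\le2T^{-1}e^{6\mu/T}$ is such that $\int_0^T\beta=1$. The semigroup is holomorphic in $\re t>0$, with norm at most $e^{C|t|}$. For $t\in(0,T)$ and $\delta=\min(t,T-t)$, the Cauchy estimates on the circle of center $t$ and radius $\delta/2$ give
\[
\|f^{(j)}(t)\|\le C\beta_0\,j!\,(2/\delta)^je^{-2\mu/(3\delta)}\norm{y_0}\le C\beta_0(j!)^2(3/\mu)^j\norm{y_0}.
\]
Therefore $(v,h)=\sum_jR_jf^{(j)}$ converges in $C^1([0,T];Z)$, vanishes at $t=0$ and $t=T$, and satisfies \eqref{eq:costinf}. From $P_\kappa(0)R_0=\Id$ and $JR_{j-1}+P_\kappa(0)R_j=0$ we obtain $v'-A_\kappa v-Bh=f$. Then
\[
y(t)=\Big(\int_t^T\beta\Big)e^{tA_\kappa}y_0+v(t)
\]
solves \eqref{eq:main} and $y(T)=0$.
\end{proof}

\subsection{A corona lemma}

For $M\in\mathcal L(\ell^2,\CC^r)$ and a set $I$ of $r$ column indices, let $M_I$ be the corresponding square matrix. The \emph{vector of minors} of $M$ is $g=(\det M_I)_I$. By the Cauchy--Binet formula, its $\ell^2$ norm is $\det(MM^*)^{1/2}$, the product of the $r$ singular values of $M$.

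\begin{lem}\label{lem:corona}
Let $M:\CC\to\mathcal L(\ell^2,\CC^r)$ be entire and moderate, with vector of minors $g$. If $1/\norm g$ is moderate, then $M$ has a moderate entire right inverse.
\end{lem}

\begin{proof}
Set $\gamma^0=\bar g/\norm g^2$. Then $\sum_Ig_I\gamma^0_I=1$, and $\gamma^0$ and $\bar\partial\gamma^0$ are moderate in $\ell^2$. The weight $\varphi=C\sqrt{|z|}$ is subharmonic. By \cite[Theorem 4.4.2]{Hor90}, the equation $\bar\partial v=f$ has a solution with
\[
\int_\CC|v|^2e^{-\varphi}(1+|z|^2)^{-2}\le\int_\CC|f|^2e^{-\varphi}
\]
whenever the right-hand side is finite. With $C$ large, we solve in this way
\[
\bar\partial v_{II'}=\gamma^0_{I'}\bar\partial\gamma^0_I-\gamma^0_I\bar\partial\gamma^0_{I'},\qquad v_{II'}=-v_{I'I},
\]
and we set $\gamma_I=\gamma^0_I-\sum_{I'}v_{II'}g_{I'}$. Since $\sum_Ig_I\bar\partial\gamma^0_I=0$, each $\gamma_I$ is entire. By antisymmetry, $\sum_Ig_I\gamma_I=1$. Summing the estimates over $I,I'$ gives $\int_\CC\norm\gamma^2e^{-C'\sqrt{|z|}}<\infty$, so $\gamma$ is moderate by the mean value property.

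Let $\iota_I:\CC^r\to\ell^2$ be the injection onto the coordinates in $I$, and set
\[
M^+=\sum_I\gamma_I\,\iota_I\operatorname{adj}(M_I).
\]
By the Cauchy--Schwarz inequality and the Cauchy--Binet formula, each entry in row $n$ of $M^+$ has squared modulus at most $\norm M^{2r-2}\sum_{I\ni n}|\gamma_I|^2$. The same bound applies to any part of the series. So the series converges, $\norm{M^+}\le r\norm M^{r-1}\norm\gamma$, and $M^+$ is entire and moderate. Finally $MM^+=\sum_I\gamma_Ig_I\Id=\Id$.
\end{proof}

\subsection{Reduction to a matrix with finitely many rows}

Write $K=bc$, where $b\xi=\sum_j\xi_jb_j$ for $\xi\in\CC^r$ and $cy=(\int_\Omega c_jy)_j$. Since $0\notin\E$, we can fix a moderate entire right inverse $R$ of $P_0$. For $z,\nu\in\CC$ and $(\xi,X)\in\CC^r\times Z$, set
\[
S(z)(\xi,X)=X+R(z)\big(b\xi-P_0(z)X\big),\qquad M(z,\nu)(\xi,X)=\nu\xi-cJS(z)(\xi,X).
\]
We have $P_0(z)S(z)(\xi,X)=b\xi$. This and the definition of $S$ give, for $\kappa\ne0$ and $\nu\in\CC$,
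\begin{gather}
P_\kappa(z)S(z)=\kappa\,b\,M(z,1/\kappa),\label{eq:PS}\\
P_0(z)X=b\xi\quad\Longrightarrow\quad M(z,\nu)(\xi,X)=\nu\xi-cJX.\label{eq:MX}
\end{gather}
We identify $\CC^r\times Z$ with $\ell^2$ by an orthonormal basis that starts with the basis of $\CC^r$, and we denote by $g(z,\nu)$ the vector of minors of $M(z,\nu)$. It is a polynomial in $\nu$ with moderate entire coefficients. One of its components is the monic polynomial of degree $r$
\begin{equation}\label{eq:p}
p(z,\nu)=\det\big(\nu\Id-cJR(z)b\big),\qquad\text{so that}\quad|p(z,\nu)|\le\norm{g(z,\nu)}.
\end{equation}

\begin{prop}\label{prop:equiv}
For $\kappa\ne0$, the following are equivalent: \textup{(i)} $\kappa\notin\E$; \textup{(ii)} inequality \eqref{eq:hautus} holds; \textup{(iii)} the function $1/\norm{g(\cdot,1/\kappa)}$ is moderate.
\end{prop}

\begin{proof}
View $P_\kappa(z)$ as a closed operator from $H\times U$ to $H$. Its adjoint is $\phi\mapsto((\bar z-A_\kappa^*)\phi,-B^*\phi)$. By duality, (ii) means that each $P_\kappa(z)$ has a right inverse whose norm is a moderate function of $z$. The equation shows that this norm may be taken in $\mathcal L(H,Z)$. So (i) implies (ii) by Proposition \ref{prop:bezout}.

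Assume (ii) and let $\eta\in\CC^r$. Solve $P_\kappa(z)X=\kappa b\eta$ with this right inverse, and put $\xi=\kappa(\eta+cJX)$. Then $P_0(z)X=b\xi$, and \eqref{eq:MX} gives $M(z,1/\kappa)(\xi,X)=\eta$. So the inverses of the singular values of $M(z,1/\kappa)$ are moderate, which proves (iii).

Assume (iii) and let $M^+$ be the right inverse of $M(\cdot,1/\kappa)$ given by Lemma \ref{lem:corona}. By \eqref{eq:PS},
\[
P_\kappa\,(R+SM^+cJR)=\Id-\kappa bcJR+\kappa bcJR=\Id,
\]
and (i) follows from Proposition \ref{prop:bezout}.
\end{proof}

For $\kappa=0$, (i) is true and implies (ii) in the same way. Theorem \ref{th:hautus} is proved.

\section{Null-controllability for almost every coupling constant}

We now prove Theorem \ref{th:ae}. We write $\DD(\zeta,\rho)$ for the open disc of center $\zeta$ and radius $\rho$, and $\DD_\rho=\DD(0,\rho)$. All coverings are at most countable.

\subsection{Preliminaries on polynomials and superharmonic functions}

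We use the following theorem of Ostrowski \cite[Appendix A]{Ost66}. If two monic polynomials of degree $m$ have coefficients bounded by $\beta\ge1$ and differing by at most $\eta$, then their roots, counted with multiplicity, can be paired at distance at most
\begin{equation}\label{eq:ost}
C_m\,\beta\,\eta^{1/m}.
\end{equation}
We also need a form of Cartan's lemma, compare \cite[Lecture 11]{Lev96}.

\begin{lem}\label{lem:cartan}
For $\sigma,t>0$ there is $C_*(\sigma,t)\ge1$ with the following property. Let $u\ge0$ be superharmonic in $\DD(\zeta_0,1)$ with $u(\zeta_0)\le L$. Let $0<\delta\le1/8$ and $0\le\varepsilon\le\delta$. Then the set
\[
\big\{\zeta\ ;\ |\zeta-\zeta_0|\le\delta,\ u(\zeta')>C_*L\text{ whenever }|\zeta'-\zeta|\le\varepsilon\big\}
\]
can be covered by discs of radii $\rho_i\ge\varepsilon$ with $\sum_i\rho_i^\sigma\le\delta^t$.
\end{lem}

\begin{proof}
Take $\zeta_0=0$. By the Riesz decomposition, $u$ is the sum of a nonnegative harmonic function and of the Green potential of a positive measure in $\DD_1$. Let $\mu$ be the restriction of this measure to $\DD_{4\delta}$ and let $m$ be its mass. Evaluation at $0$ gives $m\log(1/4\delta)\le L$. The difference between $u$ and the Green potential of $\mu$ is nonnegative and harmonic in $\DD_{4\delta}$. Harnack's inequality yields
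\[
u(\zeta)\le3L+\int\log\frac2{|\zeta-w|}\dd\mu(w)\qquad\text{for }|\zeta|\le2\delta.
\]
Set $\eta=\delta^{t/\sigma}/5$. Call $\zeta$ exceptional if $\mu(\DD(\zeta,\rho))>m(\rho/\eta)^\sigma$ for some positive $\rho\ge\varepsilon$; then $\rho<\eta$. By Vitali's lemma, the exceptional points are covered by discs of radii at least $\varepsilon$ whose $\sigma$-th powers have sum at most $(5\eta)^\sigma=\delta^t$. If $|\zeta|\le\delta$ and $\zeta$ is not exceptional, the mean of $u$ on the circle $|\zeta'-\zeta|=\varepsilon$, understood as $u(\zeta)$ when $\varepsilon=0$, is at most
\[
3L+\int_\varepsilon^2\mu(\DD(\zeta,\rho))\frac{\dd\rho}\rho\le3L+\frac m\sigma+m\log\frac2\eta\le C_*(\sigma,t)L.\qedhere
\]
\end{proof}

\subsection{A covering estimate for the roots of a polynomial}

Let $\mathsf p(\zeta,\theta)$ be a monic polynomial of degree $r$ in $\theta$, with coefficients holomorphic in $\zeta\in\DD_{r+2}$. Let $d:\{\mathsf p=0\}\to[0,+\infty]$ be continuous. We call $d(\zeta,\theta)$ the \emph{depth} of the root $\theta$. We denote by $d_1(\zeta)\le\dots\le d_r(\zeta)$ the depths of the roots, counted with multiplicity, and we set
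\[
u_0=0,\qquad u_j=d_1+\dots+d_j .
\]
These functions are continuous with values in $[0,+\infty]$. We assume that, for some $C_0\ge1$:
\begin{itemize}
\item[(A1)] each $u_j$ is superharmonic or identically $+\infty$;
\item[(A2)] every root of depth at least $C_0$ satisfies $|\theta|\,|\im\zeta|\le C_0$.
\end{itemize}
A number $\varepsilon\in[0,1)$ is \emph{$L$-admissible} if each function $\min(u_j,L)$ varies by at most $1$ between points at distance at most $\varepsilon$. It is then admissible for every smaller $L$.

\begin{prop}\label{prop:cover}
Assume \textup{(A1)} and \textup{(A2)}, and let $s\in(0,1)$. There are $L,C>0$, depending only on $r$, $C_0$ and $s$, such that for every $L$-admissible $\varepsilon$ the set
\[
\{\theta\ ;\ \mathsf p(\zeta,\theta)=0\text{ and }d(\zeta,\theta)>L\text{ for some }\zeta\in\DD_1\}
\]
can be covered by discs of radii $\rho_i\ge\varepsilon$ with $\sum_i\rho_i^s\le C$.
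\end{prop}

No bound is assumed on the coefficients of $\mathsf p$. The difficulty is that a deep root can be exchanged with a shallow one around a branch point. We deal with this by induction on the number of shallow roots.

\begin{proof}
All constants below depend only on $r,C_0,s$. Let $\mathcal R_j(\zeta)$ be the set of roots of depth at least $d_j(\zeta)$, and let $m_j(\zeta)$ be their largest modulus. We construct $1=L_0\le L_1\le\dots\le L_r$ such that the sets
\[
Z_j=\{\zeta\in\DD_{r+1-j}\ ;\ u_j(\zeta)>L_j\}
\]
have two properties:
\begin{itemize}
\item[(a$_j$)] $\int_{Z_j}m_j^{6r}\le C$;
\item[(b$_j$)] if $\varepsilon$ is $L_j$-admissible, $\bigcup_{\zeta\in Z_j}\mathcal R_j(\zeta)$ is covered by discs of radii $\rho_i\ge\varepsilon$ with $\sum_i\rho_i^s\le C$.
\end{itemize}
This proves the proposition with $L=L_r$. Indeed, a root of depth $d_j(\zeta)>L$, with $\zeta\in\DD_1$, belongs to $\mathcal R_j(\zeta)$, and $\zeta\in Z_j$.

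Since $Z_0=\emptyset$, there is nothing to prove for $j=0$. Let $j\ge1$ and assume both properties at rank $j-1$. Put $t=24r^2+3$ and
\[
L'=(C_*(2,7)+1)L_{j-1},\qquad L''=r\max(2L',C_0),\qquad L_j=C_*(s/r,t)L''+2 .
\]
On $Z_{j-1}$ we can use the induction hypothesis, because $\mathcal R_j\subset\mathcal R_{j-1}$. It remains to consider
\[
Y=\{\zeta\in Z_j\ ;\ u_{j-1}(\zeta)\le L_{j-1}\}.
\]

\textit{Step 1. Separation of the deep roots.} Let $O=\{\zeta\in\DD_{r+2-j}\ ;\ u_j(\zeta)>L''\}$. In $O$ we have $d_j>\max(2L',C_0)$. Let $G$ be the open set $\{d_{j-1}<d_j\}$, with $G=\DD_{r+2}$ if $j=1$. It contains $O\cap\{u_{j-1}\le2L'\}$.

For $\zeta\in G$, let $q(\zeta,\cdot)$ be the monic factor of $\mathsf p(\zeta,\cdot)$ formed with its $r-j+1$ deepest roots. These are the elements of $\mathcal R_j(\zeta)$, and they are distinct from the other roots. By the continuity of $d$ and the argument principle, the coefficients of $q$ are holomorphic in $G$. Let $\alpha$ be one of them. Then $|\alpha|\le C(1+m_j)^r$, so (A2) gives
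\begin{equation}\label{eq:alpha}
|\alpha(\zeta)|\le C|\im\zeta|^{-r}\qquad\text{in }O\cap G.
\end{equation}

Set $\chi=\min(1,(2-u_{j-1}/L')_+)$. The function $\min(u_{j-1}/L',2)$ is superharmonic in $\DD_{r+2}$ with values in $[0,2]$. Caccioppoli's inequality gives $\norm{\nabla\chi}_{L^2(\DD_{r+1})}\le C$. The product $\chi\alpha$, extended by zero, belongs to $H^1_{\rm loc}(O)$. Let $f$ be equal to $\bar\partial(\chi\alpha)=\alpha\bar\partial\chi$ in $O$ and to zero elsewhere. It vanishes outside
\[
V=O\cap\{L'\le u_{j-1}\le2L'\}\subset Z_{j-1}.
\]
By (a$_{j-1}$) we have $\norm\alpha_{L^6(V)}\le C$, hence $\norm f_{L^{3/2}(\CC)}\le C$. Define
\[
\Psi=\frac1{\pi\zeta}*f,\qquad\Phi=\chi\alpha-\Psi .
\]
Then $\Phi$ is holomorphic in $O$. On the open set $O\cap\{u_{j-1}<L'\}$, which contains $Y$, the function $\Psi$ is holomorphic too, and $\alpha=\Phi+\Psi$ at every point.

\medskip
\textit{Step 2. Estimates for $\Psi$.} Let $\zeta\in Y$. We apply Lemma \ref{lem:cartan} to $u_{j-1}$ at $\zeta$, with exponents $(2,7)$ and $\varepsilon=0$. The area of $V\cap\DD(\zeta,\delta)$ is at most $\pi\delta^7$ for $\delta\le1/8$. Thus $\int_V|w-\zeta|^{-6}\le C$, and H\"older's inequality gives $\int|f(w)||w-\zeta|^{-2}\le C$, both integrals being taken in $w$ with respect to area. Since
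\[
\Big|\frac1{\zeta-w}-\frac1{\zeta'-w}\Big|\le\frac{|\zeta-\zeta'|}2\Big(\frac1{|\zeta-w|^2}+\frac1{|\zeta'-w|^2}\Big),
\]
we obtain
\begin{equation}\label{eq:Psi}
|\Psi(\zeta)|\le C,\qquad|\Psi(\zeta)-\Psi(\zeta')|\le C|\zeta-\zeta'|\qquad\text{for }\zeta,\zeta'\in Y.
\end{equation}

\textit{Step 3. Estimates for $\Phi$.} By \eqref{eq:alpha} and $\norm\Psi_{L^1(O)}\le C\norm f_{L^1}$, we have $\int_O|\Phi|^{1/(2r)}\le C$. As $|\Phi|^{1/(2r)}$ is subharmonic,
\[
|\Phi(\zeta)|\le C\delta(\zeta)^{-4r}\quad\text{in }O,\qquad\text{where }\delta(\zeta)=\dist(\zeta,\CC\setminus O).
\]
We split $Z_j$ into $W_3=Z_j\cap\{\delta>2^{-4}\}$ and $W_n=Z_j\cap\{2^{-n-1}<\delta\le2^{-n}\}$, $n\ge4$. For two points of $W_n$, we use the Cauchy estimates if their distance is less than $2^{-n-3}$, and the bound on $|\Phi|$ otherwise. Together with \eqref{eq:Psi}, this gives
\begin{equation}\label{eq:coef}
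|\alpha(\zeta)|\le C2^{4rn},\qquad|\alpha(\zeta)-\alpha(\zeta')|\le C2^{(4r+1)n}|\zeta-\zeta'|\qquad\text{for }\zeta,\zeta'\in Y\cap W_n.
\end{equation}

\textit{Step 4. Covering of $W_n$.} Let $\varepsilon$ be $L_j$-admissible. We claim that $W_n$ is covered by discs whose radii satisfy
\begin{equation}\label{eq:Wn}
\varepsilon\le\rho_i\le r+1,\qquad\sum_i\rho_i^{s/r}\le C2^{(2-t)n}.
\end{equation}
For $n=3$ the disc $\DD_{r+1}$ is enough. Let $n\ge4$ with $W_n\ne\emptyset$. Every point of $W_n$ lies within distance $2^{-n}$ of $\DD_{r+2-j}\setminus O$, where $u_j\le L''$. So $W_n$ is covered by at most $C4^n$ closed discs of radius $2^{1-n}$ whose centers satisfy $u_j\le L''$. On the other hand, $u_j\ge L_j-1>C_*(s/r,t)L''$ within distance $\varepsilon$ of any point of $W_n$. In particular $\varepsilon<2^{-n}$. Lemma \ref{lem:cartan}, applied in each of these discs, gives \eqref{eq:Wn}.

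\medskip
\textit{Step 5. Conclusion.} Taking $\varepsilon=0$ in \eqref{eq:Wn}, we see that $W_n$ has area at most $C2^{(2-t)n}$. By \eqref{eq:coef}, $m_j\le C2^{4rn}$ on $Y\cap W_n$. Hence
\[
\int_Ym_j^{6r}\le C\sum_n2^{(24r^2+2-t)n}\le C,
\]
which proves (a$_j$). Next, consider one disc of \eqref{eq:Wn}. By \eqref{eq:coef} and \eqref{eq:ost}, when $\zeta$ ranges over the points of $Y\cap W_n$ in this disc, $\mathcal R_j(\zeta)$ stays in at most $r$ discs of radius $C2^{(8r+1)n}\rho_i^{1/r}\ge\varepsilon$. The sum of the $s$-th powers of all these radii is at most $C\sum_n2^{(8r+3-t)n}\le C$. This proves (b$_j$).
\end{proof}

\subsection{Proof of the almost everywhere controllability result}

\begin{proof}[Proof of Theorem \ref{th:ae}]
\textit{Step 1. Use of self-adjointness.} We first show that
\begin{equation}\label{eq:strip}
|\nu|\,|\im z|\le C\Big(1+(1+|z|)\norm{g(z,\nu)}^{1/r}\Big)\qquad\text{for all }z,\nu\in\CC.
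\end{equation}
Let $\im z\ne0$. The smallest singular value of $M(z,\nu)$ is at most $\norm{g(z,\nu)}^{1/r}$. So there is a unit vector $\xi\in\CC^r$ with $\norm{M(z,\nu)^*\xi}\le\norm{g(z,\nu)}^{1/r}$. Take $X=((z-A)^{-1}b\xi,0)$. Since $A$ is self-adjoint,
\[
|cJX|\le\frac C{|\im z|},\qquad\norm{(\xi,X)}\le C\frac{1+|z|}{|\im z|}.
\]
By \eqref{eq:MX}, $\nu\xi=cJX+M(z,\nu)(\xi,X)$. The scalar product with $\xi$ gives \eqref{eq:strip}.

\medskip
\textit{Step 2. Rescaling.} Let $k=2^n$ with $n\ge0$. No constant below depends on $n$. For $|z|\le(r+2)k^2$, the coefficients of $p(z,\cdot)$, their derivatives and the roots of $p(z,\cdot)$ are bounded by $e^{C_1k}$. If moreover $|\nu|\le e^{C_1k}+1$, then $g$ and its first derivatives are bounded by $e^{C_2k}$. For $\zeta\in\DD_{r+2}$, we set
\[
\mathsf p(\zeta,\theta)=k^{2r}p(k^2\zeta,k^{-2}\theta),\qquad d(\zeta,\theta)=C_2-\frac1k\log\norm{g(k^2\zeta,k^{-2}\theta)}.
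\]
The polynomial $\mathsf p$ is monic, and $d\ge0$ on its zero set. If $\nu_1,\dots,\nu_r$ are the roots of $p(k^2\zeta,\cdot)$, then
\begin{equation}\label{eq:uj}
e^{-ku_j(\zeta)}=\max_{i_1<\dots<i_j}\ \prod_{l=1}^je^{-C_2k}\norm{g(k^2\zeta,\nu_{i_l})}.
\end{equation}
Outside a discrete set, the roots are locally holomorphic functions of $\zeta$. There $-u_j$ is a maximum of subharmonic functions, the constant $-\infty$ being allowed. Since $-u_j$ is nonpositive and continuous, the discrete set is removable, and (A1) holds.

If $d\ge C_2+r$, then $\norm g^{1/r}\le e^{-k}$, and \eqref{eq:strip} gives $|\theta|\,|\im\zeta|=|\nu|\,|\im z|\le C$. So (A2) holds with $C_0$ independent of $n$.

Fix $s\in(0,1)$ and let $L$ be given by Proposition \ref{prop:cover}. By \eqref{eq:uj} and \eqref{eq:ost},
\[
|e^{-ku_j(\zeta)}-e^{-ku_j(\zeta')}|\le e^{C_3k}|\zeta-\zeta'|^{1/r}.
\]
Let $\varepsilon=e^{-r(L+C_3)k}$. Between points at distance at most $\varepsilon$, the function $\max(e^{-ku_j},e^{-kL})$ changes by a factor at most $2$. Hence $\varepsilon$ is $L$-admissible.

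\medskip
\textit{Step 3. Conclusion.} For a constant $\Lambda>0$ to be chosen, let
\[
\mathcal N_n=\big\{\nu\in\CC\ ;\ \norm{g(z,\nu)}\le e^{-\Lambda k}\text{ for some }|z|<k^2\big\}.
\]
For such a pair $(z,\nu)$, \eqref{eq:p} provides a root $\nu'$ of $p(z,\cdot)$ with $|\nu-\nu'|\le e^{-\Lambda k/r}$. Then $\norm{g(z,\nu')}\le2e^{(C_2-\Lambda/r)k}$. We fix $\Lambda$, independently of $n$, so large that $k^2\nu'$ has depth greater than $L$ and $k^2|\nu-\nu'|\le\varepsilon$. Doubling the discs of Proposition \ref{prop:cover}, we cover $k^2\mathcal N_n$. So $\mathcal N_n$ is covered by discs with $\sum_i\rho_i^s\le C4^{-ns}$. This is summable in $n$, and therefore $\limsup_n\mathcal N_n$ has zero $s$-dimensional Hausdorff measure.

If $\nu\notin\mathcal N_n$ for all large $n$, then $1/\norm{g(\cdot,\nu)}$ is moderate. By Proposition \ref{prop:equiv} and $0\notin\E$, we get
\[
\{1/\kappa\ ;\ \kappa\in\E\}\subset\limsup_n\mathcal N_n .
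\]
Thus $\E$ has zero $s$-dimensional measure for every $s\in(0,1)$.
\end{proof}

\section{Semilinear equations and boundary controls}

\subsection{Local null-controllability of the semilinear equation}

We use a standard iteration in time, see \cite{LTT13,Mar26}.

\begin{proof}[Proof of Theorem \ref{th:nl}]
We may assume $T\le1$. We compose $\varrho(x,\cdot)$ with the projection onto the unit ball. It becomes globally Lipschitz and keeps the quadratic bound in \eqref{eq:rho}. Since $N\le3$, we have $\norm{e^{t\Delta}}_{L^2\to L^\infty}\le Ct^{-3/4}$ for $t\le1$. The $L^2$ energy estimate and Duhamel's formula then give, on time intervals of length at most one,
\begin{equation}\label{eq:Linf}
\norm y_{L^\infty(L^\infty)}\le C\big(\norm{y(0)}_{L^\infty}+\norm F_{L^\infty(L^2)}\big),
\end{equation}
both for the linear and for the truncated equation with a source $F$ in place of $h1_\omega$.

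Divide $(0,T)$ into consecutive intervals of lengths $T_n=\frac T3(\frac23)^n$, $n\ge0$. Let $y_n$ be the state at the beginning of the $n$-th interval. On this interval we use a control that drives $y_n$ to zero in \eqref{eq:main} and satisfies \eqref{eq:costinf}. By \eqref{eq:Linf}, the nonlinear solution is bounded there by $Ce^{C/T_n}\norm{y_n}_{L^\infty}$. Its difference with the linear solution starts from zero and has source $\varrho(x,y,cy)$. A second use of \eqref{eq:Linf} gives
\[
\norm{y_{n+1}}_{L^\infty}\le e^{C'/T_n}\norm{y_n}_{L^\infty}^2 .
\]
As $\Sigma=C'\sum_n2^{-n-1}/T_n$ is finite, we get $\norm{y_n}_{L^\infty}\le(e^\Sigma\delta)^{2^n}$. So $\sum_ne^{C/T_n}\norm{y_n}_{L^\infty}$ is finite for small $\delta$ and tends to zero with $\delta$. Consequently $h\in L^2((0,T)\times\omega)$ and $y(T)=0$. For $\delta$ small enough the truncation is never active.
\end{proof}

\subsection{Boundary controls}

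\begin{proof}[Proof of Corollary \ref{cor:bd}]
Choose a bounded $C^2$ domain $\widetilde\Omega\supset\Omega$ with $\partial\Omega\setminus\Gamma\subset\partial\widetilde\Omega$, and a nonempty open set $\omega\subset\widetilde\Omega\setminus\overline\Omega$. Extend $a$, $b_j$, $c_j$, $\varrho$ and $y_0$ by zero, and apply Theorems \ref{th:ae} and \ref{th:nl} in $\widetilde\Omega$. Since the $c_j$ vanish outside $\Omega$, the restriction of the solution to $\Omega$ solves the original nonlocal equation. Its trace vanishes on $\partial\Omega\setminus\Gamma$ and is the required control. The cost follows from the energy estimate in $L^2(0,T;H^1_0(\widetilde\Omega))$ for $T\le1$, and larger times follow by extending the control by zero.
\end{proof}

\section{Structure of the exceptional set}

In this section we prove Theorem \ref{th:geo}. Unlabelled norms and scalar products are those of $L^2(\Omega)$.

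\subsection{When the Fattorini--Hautus test is sufficient}

The following lemma is proved in Appendix \ref{app}.

\begin{lem}\label{lem:res}
Under the assumptions of Theorem \ref{th:geo}, property \eqref{eq:Q} implies
\[
\norm u\le C\norm{(\Delta+\lambda)u}+C\lambda^2\norm u_{L^2(\omega)}\qquad\text{for all }\lambda\ge1,\ u\in D(A).
\]
\end{lem}

\begin{proof}[Proof of the first item of Theorem \ref{th:geo}]
Since \eqref{eq:hautus} implies \eqref{eq:FH}, Theorem \ref{th:hautus} leaves only the converse to be proved. If \eqref{eq:hautus} fails, there are $z_n\in\CC$ and unit vectors $\phi_n\in D(A)$ with
\[
\norm{(z_n-\Delta-\kappa K^*)\phi_n}+(1+|z_n|^2)\norm{\phi_n}_{L^2(\omega)}\to0 .
\]
If a subsequence of $(z_n)$ is bounded, compactness produces an eigenfunction that contradicts \eqref{eq:FH}. Otherwise $|z_n|\to\infty$. As $(z_n-\Delta)\phi_n$ is bounded, $\phi_n\rightharpoonup0$. Hence $K^*\phi_n\to0$ and $(z_n-\Delta)\phi_n\to0$. It follows that $\im z_n\to0$ and $-\re z_n\to+\infty$. This contradicts Lemma \ref{lem:res} with $\lambda=-\re z_n$.
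\end{proof}

\subsection{Residual exceptional sets}

\begin{proof}[Proof of the second and third items of Theorem \ref{th:geo}]
Let $\mathcal F$ be the space of real functions in $L^2(\Omega)$ that vanish in $\omega$. By \eqref{eq:density}, the set $\partial\omega$ has no density point, so it is negligible. Hence $C_c^\infty(\Omega\setminus\overline\omega)$ is dense in $\mathcal F$. With $(c,\kappa)\in\mathcal F\times\R$ we associate the self-adjoint operator $A_{c,\kappa}=\Delta+\kappa\langle\cdot,c\rangle c$.

\medskip
\textit{Step 1. The pairs that violate \eqref{eq:FH} are dense.} Since \eqref{eq:Q} fails, there are $\lambda_n\ge0$ and unit vectors $q_n\in\mathcal F\cap D(A)$ with $f_n:=(\Delta+\lambda_n)q_n\to0$. No Dirichlet eigenfunction of $\Delta$ vanishes in $\omega$. By compactness $\lambda_n\to\infty$, and then $q_n\rightharpoonup0$. Choose $M_n\to\infty$ with $M_nf_n\to0$.

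Let $c\in C_c^\infty(\Omega\setminus\overline\omega)$ and $\kappa\ne0$. We set
\[
\phi_n=M_nq_n-\frac c{\lambda_n},\qquad \tilde c_n=-(\Delta+\lambda_n)\phi_n=c+\frac{\Delta c}{\lambda_n}-M_nf_n,
\]
and then
\[
t_n=\frac{\kappa^{-1}-\langle\phi_n,\tilde c_n\rangle}{\norm{\phi_n}^2},\qquad c_n=\tilde c_n+t_n\phi_n .
\]
All these functions belong to $\mathcal F$. We have $\tilde c_n\to c$, $\norm{\phi_n}\sim M_n$ and $\langle\phi_n,\tilde c_n\rangle=o(M_n)$, so $c_n\to c$. Moreover $\kappa\langle\phi_n,c_n\rangle=1$, and therefore
\[
A_{c_n,\kappa}\phi_n=\Delta\phi_n+c_n=(t_n-\lambda_n)\phi_n .
\]
Thus $(c_n,\kappa)$ violates \eqref{eq:FH}.

\medskip
\textit{Step 2. Baire's theorem.} For $m\ge1$, let $\mathcal C_m$ be the set of pairs such that
\[
\norm{e^{mA_{c,\kappa}}\phi}^2\le m\int_0^m\norm{e^{tA_{c,\kappa}}\phi}_{L^2(\omega)}^2\dd t\qquad\text{for all }\phi\in L^2(\Omega).
\]
This set is closed, and it has empty interior by Step 1. By duality, and because the cost does not increase with time, a pair that is null-controllable in some time belongs to some $\mathcal C_m$.

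Let $\mathcal C'_m$ be the set of pairs for which an eigenfunction with eigenvalue in $[-m,m]$ vanishes in $\omega$. It is closed by compactness, and it has empty interior by Theorem \ref{th:ae}.

The complement of $\bigcup_m(\mathcal C_m\cup\mathcal C'_m)$ is therefore a dense $G_\delta$ subset of $\mathcal F\times\R$. By the Kuratowski--Ulam theorem, its section over some $c$ is a dense $G_\delta$ subset of $\R$. This proves the second item.

\medskip
\textit{Step 3. Smooth kernels in the ball.} Let $\Omega$ be the unit ball, $N\ge2$ and $\overline\omega\subset\Omega$. Let $e_n$ be a real normalized Dirichlet eigenfunction of angular degree $n$ with the lowest eigenvalue $\lambda_n$. These are the classical whispering gallery modes: $\lambda_n\sim n^2$, and on each compact subset of $\Omega$ all the derivatives of $e_n$ are $O(e^{-2\gamma n})$, where $\gamma>0$ depends only on the subset. Indeed, the centrifugal potential $n(n+N-2)|x|^{-2}$ exceeds $\lambda_n$ there by a fixed multiple of $n^2$, so Agmon's estimate and interior regularity apply.

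Take a smooth function $\chi$ equal to $0$ in $\omega$ and to $1$ near $\partial\Omega$, and set $q_n=\chi e_n/\norm{\chi e_n}$. For every $m$,
\[
\norm{\Delta^m(q_n-e_n)}+\norm{\Delta^mf_n}=O(e^{-3\gamma n/2}).
\]
In particular \eqref{eq:Q} fails. We now let $\mathcal F$ be the separable Fr\'echet space of real functions in $\bigcap_mD(A^m)$ that vanish in $\omega$. We repeat Step 1 with any $c\in\mathcal F$ and $M_n=e^{\gamma n}$. Then $\tilde c_n\to c$ in $\mathcal F$, so $\langle q_n,\tilde c_n\rangle=O(\lambda_n^{-l})$ for every $l$. It follows that $M_nt_n=O(\lambda_n^{-l})$ for every $l$, while $\norm{\Delta^m\phi_n}=O(M_n\lambda_n^m)$. Hence $c_n\to c$ in $\mathcal F$. Step 2 is unchanged.
\end{proof}

\section{Comments and open questions}

\subsection{Other operators and boundary conditions}

The proofs of Theorems \ref{th:ae} and \ref{th:hautus} use only three facts: $A$ is self-adjoint and bounded above, $B$ is a bounded operator between separable Hilbert spaces, and $(A,B)$ is null-controllable at exponential cost. Both theorems hold for every such pair and every $K$ of finite rank. In particular they hold with Neumann boundary conditions.

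\subsection{Shadow systems}

Write $\overline u$ for the mean value of $u$ over $\Omega$. Between the reaction-diffusion system and its nonlocal limit lies the shadow system
\begin{equation}\label{eq:shadow}
\partial_tu-\Delta u=f(u,\xi)+h1_\omega,\qquad\tau\xi'=\overline u-\xi .
\end{equation}
It is asked in \cite[Section 5.3]{HSLB21} whether \eqref{eq:shadow}, with Neumann conditions, is null-controllable uniformly in $\tau\in(0,1)$. The answer is yes when $f$ is globally Lipschitz and $f(0,0)=0$, because the control sees the weight. Let $\chi(t)$ be smooth, equal to $1$ near $0$ and to $0$ for $t\ge T/2$. Set
\[
\xi=\chi\,\big(\overline{u_0}+(\xi_0-\overline{u_0})e^{-t/\tau}\big),\qquad m=\tau\xi'+\xi .
\]
Then $m(0)=\overline{u_0}$, and $\xi$, $m$, $m'$ are bounded uniformly in $\tau$. Let $w$ solve $\partial_tw-\Delta w=f(w,\xi)+\tilde h1_\omega$ with Neumann conditions and $w(0)=u_0$. We take $\tilde h=0$ before $T/2$. After $T/2$ the equation is local with nonlinearity $f(\cdot,0)$, and we take for $\tilde h$ a null-control \cite{FI96,FCGGP06}. Choose $e\in C_c^\infty(\omega)$ with $\overline e=1$. Then $u=w+(m-\overline w)e$ goes from $u_0$ to $0$ and has mean value $m$. The function $\partial_tu-\Delta u-f(u,\xi)$ vanishes outside $\omega$ and is bounded in $L^2$ uniformly in $\tau$. It is the required control.

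With boundary controls the uniform property can fail, so Corollary \ref{cor:bd} cannot be deduced from it. Let $\Omega$ be a ball and $f=\kappa\xi$, and replace $h1_\omega$ by a Dirichlet control on $\partial\Omega$. Let $\psi$ be a radial Neumann eigenfunction with eigenvalue $\lambda>0$, normalized by $\psi=1$ on $\partial\Omega$. Since $\psi-1$ has zero Cauchy data and $\overline\psi=0$, the quantity $\mathcal I=\overline{u(\psi-1)}+\lambda\tau\xi$ satisfies, for every control,
\[
\mathcal I'=-\lambda\mathcal I+(\lambda^2\tau-\lambda-\kappa)\xi .
\]
For each $\kappa$, the shadow system is thus not null-controllable at the values $\tau=(\lambda+\kappa)/\lambda^2$, which are positive for large $\lambda$ and tend to zero. The case $\tau=0$ shows that, for the mean value in a ball, the exceptional set of Corollary \ref{cor:bd} contains all the numbers $-\lambda$.

\subsection{More general kernels}

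The constants in Proposition \ref{prop:cover} depend on the rank, and our use of the Laplace transform requires an autonomous equation. Two questions remain.

\begin{op}
For which compact operators $K$ of infinite rank is \eqref{eq:main} null-controllable for almost every $\kappa$?
\end{op}

\begin{op}
Does Theorem \ref{th:ae} hold when $a$ and the $b_j$ depend smoothly on time? This would be a first step towards the controllability of \eqref{eq:nl} to nonstationary trajectories.
\end{op}

\appendix

\section{Proof of the resolvent estimate}\label{app}

\begin{proof}[Proof of Lemma \ref{lem:res}]
Let $f=(\Delta+\lambda)u$ and $\eta=\varepsilon/\lambda$, where $\varepsilon\in(0,1/2)$ will be chosen at the end. Write $u=u_1+u_2$, where $u_1$ is the projection of $u$ on the eigenspaces of $-\Delta$ with eigenvalue at most $\eta^{-2}$. Since $\eta^{-2}\ge4\lambda$ and $\Delta^2=(\Delta-\lambda)(\Delta+\lambda)+\lambda^2$,
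\begin{equation}\label{eq:split}
\norm{u_2}+\eta\norm{\nabla u_2}\le C\eta^2\norm f,\qquad\norm{u_1}_{H^4(\Omega)}\le C\norm{\Delta^2u_1}\le C\big(\eta^{-2}\norm f+\lambda^2\norm u\big).
\end{equation}
Extend $u_1$ boundedly to $H^4(\R^N)$. Let $\mathcal B$ be a ball of radius $2\eta$ centered in $\omega$. By \eqref{eq:density}, the $L^2$ norms on $\mathcal B$ and on $\omega\cap\mathcal B$ are uniformly equivalent on polynomials of degree at most three. Approximating $u_1$ by such a polynomial with the Bramble--Hilbert lemma, we get
\[
\norm{u_1}_{L^2(\mathcal B)}+\eta\norm{\nabla u_1}_{L^2(\mathcal B)}\le C\norm{u_1}_{L^2(\omega\cap\mathcal B)}+C\eta^4\norm{u_1}_{H^4(\mathcal B)}.
\]
The set $\omega_\eta=\{x\in\Omega\ ;\ \dist(x,\omega)<\eta\}$ is covered by such balls with bounded overlap. Summing the squares and using \eqref{eq:split}, we obtain
\[
\norm u_{L^2(\omega_\eta)}+\eta\norm{\nabla u}_{L^2(\omega_\eta)}\le C\big(\norm u_{L^2(\omega)}+\eta^2\norm f+\eta^4\lambda^2\norm u\big).
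\]
Let $\chi$ be smooth, equal to $0$ in $\omega$ and to $1$ in $\Omega\setminus\omega_\eta$, with $|\nabla^j\chi|\le C\eta^{-j}$ for $j\le2$. Applying \eqref{eq:Q} to $\chi u$, we find
\begin{align*}
\norm u&\le C\norm f+C\eta^{-2}\big(\norm u_{L^2(\omega_\eta)}+\eta\norm{\nabla u}_{L^2(\omega_\eta)}\big)\\
&\le C\norm f+C\varepsilon^{-2}\lambda^2\norm u_{L^2(\omega)}+C\varepsilon^2\norm u,
\end{align*}
with $C$ independent of $\varepsilon$. The last term is absorbed for $\varepsilon$ small.
\end{proof}

\end{document}
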